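\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\Risk}{\textup{Risk}}
\newcommand{\exopt}{\textup{ExOpt}}
\newcommand{\wtheta}{\widehat{\theta}}
\newcommand{\avg}{\widehat{\theta}_{\textup{avg}}}
\newcommand{\ws}{\widehat{s}}
\newcommand{\pilot}{\widetilde{\theta}}
\newcommand{\Ropt}{R_\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{The price of choosing among arbitrary estimators\\ of a Gaussian mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
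\maketitle

\begin{abstract}
  Consider $M$ estimators of a Gaussian mean in $\R^n$, all computed from
  the same observation and subject to no regularity condition. We construct
  a weighted average whose risk exceeds the smallest of their risks by
  $O(\sigma^2\sqrt{n}\log M)$ at every mean, and we show that the minimax
  order of this excess is $\sigma^2\min\{\sqrt{n}\log M, n\}$. Up to
  logarithmic terms, the oracle risk at half the signal can replace the
  dimension. This gives a dimension-free oracle inequality with leading
  constant one for arbitrary estimators, and with it exactly adaptive minimax
  estimation over arbitrary star-shaped sets. Selecting one estimator costs
  more than averaging: for two candidates, the exponent $1/2$ becomes $3/4$.
\end{abstract}

\section{Introduction and setting}

We observe a single vector
\begin{equation}
  \label{eqn:model}
  Y = \theta_0 + Z, \qquad Z \sim \normal(0, \sigma^2 I_n),
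\end{equation}
with $\theta_0\in\R^n$ unknown and $\sigma$ known. We rescale so that
$\sigma = 1$, and all risks below are in units of $\sigma^2$. A possibly
randomized estimator $\wtheta$ has risk
$\Risk(\wtheta;\theta_0) = \E\norm{\wtheta(Y)-\theta_0}^2$. We are given
\emph{candidates}, meaning measurable maps $\wtheta_s:\R^n\to\R^n$ indexed by
a finite set $S$ with $|S|\ge 2$. The goal is to come close to the oracle risk
\begin{equation*}
  \Ropt(\theta_0) = \min_{s\in S}\Risk(\wtheta_s;\theta_0).
\end{equation*}

The classical approach chooses the index $\ws$ that minimizes Stein's unbiased
risk estimate (SURE). Tibshirani and Rosset~\cite{TibshiraniRo19} call the
downward bias of the minimized criterion the excess optimism, $\exopt$, and
observe that
\begin{equation}
  \label{eqn:exopt}
  \Risk(\wtheta_{\ws};\theta_0) \le \Ropt(\theta_0) + \exopt(\wtheta_{\ws}).
\end{equation}
Cauchois, Ali, and Duchi~\cite{CauchoisAlDu21} control this bias when the
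candidates are linear smoothers $\wtheta_s(Y)=H_sY$ of bounded operator norm.
If $r \ge \max\{\Ropt(\theta_0),\log|S|\}$, their theorem gives
\begin{equation}
  \label{eqn:linear}
  \exopt(\wtheta_{\ws}) \lesssim \sqrt{r\log|S|}.
\end{equation}

An estimator tuned in this way is no longer linear, and it is typically
discontinuous. Suppose we now have several such estimators, say a tuned subset
regression, a tuned kernel smoother, and a tuned nearest-neighbor rule, and we
want to do as well as the best. Their apparent errors cannot be compared,
because each has its own excess optimism, which can be of order
$n$~\cite{Breiman92,TibshiraniRo19}. Stepwise regression, regression trees,
and fits obtained by nonconvex optimization raise the same difficulty. We
therefore ask how closely any procedure can approach the oracle when nothing
is assumed about the candidates.

The table summarizes the answer. It lists the excess risk over the oracle for
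problems whose risks are of order $r$, in a sense the theorems make precise,
when $\log|S|\le\sqrt r$. The first row records known upper bounds. For the
second we prove matching upper and lower bounds.
\begin{center}
  \begin{tabular}{l|cc}
    candidates & averaging $|S|$ of them & selecting one of two \\ \hline
    linear smoothers \cite{Bellec18,CauchoisAlDu21} & $\log|S|$ & $r^{1/2}$ \\
    arbitrary estimators & $r^{1/2}\log|S|$ & $r^{3/4}$
  \end{tabular}
\end{center}

\paragraph{Earlier work}
Existing oracle inequalities with leading constant one use the structure of
the candidates. Leung and Barron~\cite{LeungBa06} obtain a remainder of order
$\log|S|$ for averages of projections, and this extends to affine
estimators~\cite{DalalyanSa12,Bellec18}; see also~\cite{Peng26}. Bellec and
Zhang~\cite{BellecZh21} treat SURE tuning of Lipschitz estimators, and
Barnhard~\cite{Barnhard26} averages shrinkage rules to which Stein's formula
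applies. Baraud, Giraud, and Huet~\cite{BaraudGiHu14} do allow arbitrary
candidates. Their leading constant exceeds one, and their remainder depends on
how well a prescribed collection of linear spaces approximates the candidates.

The other general device is to add and subtract artificial noise, which splits
$Y$ into independent training and validation
copies~\cite{Nemirovski00,OliveiraLeTi24}. This changes the benchmark to the
risks of the candidates at a higher noise level, and for irregular estimators
those risks can be very different. To our knowledge, the price of competing
with $\Ropt(\theta_0)$ itself has not been determined before.

Our procedure combines this splitting with three known ideas. They are
progressive mixtures~\cite{Yang00,Catoni04}, the fixed-share update of
Herbster and Warmuth~\cite{HerbsterWa98}, and sample amplification, introduced
by Axelrod et al.~\cite{AxelrodGaShVa20,AxelrodGaHaShVa24}, who showed that a
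sample can be enlarged slightly with little distortion of its law. The new
step is to apply amplification recursively, so that its error is charged to
the logarithm of a weight and never to the loss of a candidate. The lower
bounds exploit the $\sqrt n$ width of the decoding threshold of a random code,
which is familiar from information theory~\cite{PolyanskiyPoVe10}.

\paragraph{Notation}
Norms are Euclidean and logarithms are natural. The symbols $c$ and $C$ denote
positive absolute constants, which may differ between occurrences. We write
$a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both $a \lesssim b$ and
$b\lesssim a$. The standard normal distribution function is $\Phi$.

\section{An oracle inequality for arbitrary estimators}
\label{sec:upper}

The procedure uses a \emph{pilot} estimator $\pilot$. The pilot is also
arbitrary and may be randomized; $\pilot(y)=y$ is a valid choice. Only its
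risk at twice the noise variance matters, and we denote this by
\begin{equation*}
  \rho = \rho(\theta_0) = \E\norm{\pilot(\theta_0+\sqrt2 Z)-\theta_0}^2 .
\end{equation*}
The procedure does not need to know $\rho$. Its parameters are $\lambda\ge1$,
$\eta\in(0,1]$, and an integer $T\ge2$. We put $h = 1/(\lambda T)$.

We first define a random map from a vector $y$ to a pair $(y',v)$. Draw
independent $W,W'\sim\normal(0,I_n)$ and set
\begin{equation}
  \label{eqn:step}
  \begin{aligned}
    A &= y+W, & B &= y-W, \\
    B^+ &= \pilot(A) + \frac{B-\pilot(A)}{\sqrt{1+2h}}, \qquad &
    U &= \frac{A+(1+2h)B^+}{2+2h}, \\
    y' &= U + \sqrt{\frac{h}{1+h}}\,W', &
    v &= U - \frac{W'}{\sqrt{h(1+h)}} .
  \end{aligned}
\end{equation}
The first line splits the observation. The second lowers the variance of one
part by shrinking it slightly toward the pilot, and then recombines the parts.
The third splits again. If $y\sim\normal(\theta_0,I_n)$, then $y'$ is
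approximately $\normal(\theta_0,I_n)$, and $v$ is approximately an independent
$\normal(\theta_0,h^{-1}I_n)$ vector. We thus gain a very noisy validation
observation while keeping the original noise level for training.

The full procedure is as follows.
\begin{enumerate}
\item Draw $J$ uniformly from $\{0,\ldots,T-1\}$ and put $Y_0=Y$. For
  $j=1,\ldots,J$, obtain $(Y_j,V_j)$ by applying the map~\eqref{eqn:step} to
  $Y_{j-1}$ with fresh randomness.
\item Start from the weights $w_s=1/|S|$. For $j=J,J-1,\ldots,1$, in this
  order, set
  \begin{equation}
    \label{eqn:update}
    \widetilde w_s =
    \frac{w_s\exp(-\frac{\eta h}{2}\norm{V_j-\wtheta_s(Y_j)}^2)}
    {\sum_{t\in S} w_t\exp(-\frac{\eta h}{2}\norm{V_j-\wtheta_t(Y_j)}^2)},
    \qquad
    w_s \leftarrow \Big(1-\frac1T\Big)\widetilde w_s + \frac{1}{T|S|}.
  \end{equation}
\item To average, return $\avg=\sum_s w_s\wtheta_s(Y)$. To select, draw $\ws$
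  from the distribution $w$ and return $\wtheta_{\ws}(Y)$.
\end{enumerate}
We say that a candidate is \emph{clipped} when its value $\wtheta_s(y)$ is
replaced by the nearest point of the ball of radius $4\sqrt n$ about $y$.

\begin{theorem}
  \label{thm:upper}
  Define
  \begin{equation*}
    \Delta = (\lambda+\sqrt\rho)\,
    \log\Big(e|S|\Big(1+\frac{\sqrt\rho}{\lambda}\Big)\Big).
  \end{equation*}
  \begin{enumerate}
  \item[(i)] Let the candidates be arbitrary, with oracle risk $\Ropt$. Run
    the procedure on their clipped versions with $\eta=1$ and $T=4096n^2$.
    Then for every $\theta_0\in\R^n$,
    \begin{equation*}
      \Risk(\avg;\theta_0)\le \Ropt(\theta_0)+14\Delta .
    \end{equation*}
  \item[(ii)] Suppose that $\norm{\wtheta_s(y)-\wtheta_t(y)}\le G$ for all
    $s,t,y$, where $2\le G<\infty$. Run the procedure without clipping, with
    $\eta\le 1/2$ and $T\ge G^4$. Then for every $\theta_0\in\R^n$,
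    \begin{equation*}
      \Risk(\wtheta_{\ws};\theta_0)\le(1+3\eta)\Ropt(\theta_0)
      +\frac{21\Delta}{\eta}.
    \end{equation*}
  \end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof-upper}. In part~(i), the procedure
evaluates each candidate and the pilot $O(n^2)$ times and uses nothing else
about them. By Jensen's inequality, the same bound holds for the nonrandomized
estimator $\E[\avg\mid Y]$. In part~(ii), $G$ affects only the running time.
Before the proof, we discuss the choice of pilot and give some examples.

\subsection{Choosing the pilot}
\label{sec:pilot}

The pilot $\pilot(y)=y$ has $\rho=2n$. With $\lambda=\sqrt{2n}$, part~(i)
gives
\begin{equation}
  \label{eqn:root-n}
  \Risk(\avg;\theta_0)\le\Ropt(\theta_0)+40\sqrt n\,\log(2e|S|)
  \qquad\text{for all }\theta_0\in\R^n .
\end{equation}
More generally, for $r\ge1$ the choice $\lambda=\sqrt r$ gives
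$\Delta\lesssim\sqrt r\log|S|$ wherever $\rho(\theta_0)\le r$. The choice
$\lambda=1$ requires no bound on $\rho$ and costs one logarithm. Building the
pilot from the candidates then removes the dimension from the bound.

\begin{corollary}
  \label{cor:dimension-free}
  For any candidates there is a pilot such that the estimator of
  Theorem~\ref{thm:upper}(i), with $\lambda=1$, satisfies for every
  $\theta_0\in\R^n$
  \begin{equation*}
    \Risk(\avg;\theta_0)\le\Ropt(\theta_0)
    +C\sqrt{r+\log|S|}\;\log\big(|S|(1+r)\big),
    \qquad\text{where } r=\Ropt(\theta_0/2).
  \end{equation*}
\end{corollary}

\begin{proof}
  We use ordinary hold-out selection. Given $A\sim\normal(\theta_0,2I_n)$,
  add and subtract an independent $\normal(0,2I_n)$ vector to get independent
  $A_1,A_2\sim\normal(\theta_0,4I_n)$. Put $g_s=2\wtheta_s(A_1/2)$, so that
  $\E\norm{g_s-\theta_0}^2=4\Risk(\wtheta_s;\theta_0/2)$. Let $\pilot(A)$ be
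  the vector $g_s$ nearest to $A_2$.

  Fix the index $t$ attaining $\Ropt(\theta_0/2)$. Let $\zeta$ be the maximum
  over $s$ of $|\ip{A_2-\theta_0}{g_s-g_t}|/\norm{g_s-g_t}$, with $0/0=0$.
  Given $A_1$, this is the largest absolute value of $|S|$ centered Gaussian
  variables of variance at most $4$, so $\E\zeta^2\lesssim\log|S|$. By the
  definition of $\pilot$,
  \begin{equation*}
    \norm{\pilot-\theta_0}^2-\norm{g_t-\theta_0}^2
    \le 2\ip{A_2-\theta_0}{\pilot-g_t}
    \le 2\zeta\big(\norm{\pilot-\theta_0}+\norm{g_t-\theta_0}\big).
  \end{equation*}
  Hence $\norm{\pilot-\theta_0}\le\norm{g_t-\theta_0}+2\zeta$, and
  $\rho\lesssim r+\log|S|$. Now apply Theorem~\ref{thm:upper}(i).
\end{proof}

For linear smoothers, halving the signal can only lower the risk. Suppose more
generally that $\Ropt(\theta_0/2)\lesssim\Ropt(\theta_0)$ along a sequence of
problems. The corollary then gives
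\begin{equation*}
  \Risk(\avg;\theta_0)\le(1+o(1))\Ropt(\theta_0)
  \qquad\text{whenever}\qquad \Ropt(\theta_0)/\log^2|S|\to\infty .
\end{equation*}
The corresponding condition for linear smoothers in~\cite{CauchoisAlDu21} has
$\log|S|$ in place of $\log^2|S|$. Section~\ref{sec:lower} shows that the
square is needed in general, and also that $r$ cannot be taken to be
$\Ropt(\theta_0)$.

\subsection{Examples}

Return first to the comparison of several SURE-tuned estimators. Any linear
smoother $H$, such as a kernel ridge or nearest-neighbor fit, can serve as the
pilot, and then $\rho$ is at most twice the risk of $HY$. For a bounded number
of tuned estimators, we match the best one up to
$O(\sqrt{1+\rho}\,\log(2+\rho))$. This holds however large their excess
optimisms are, and however many models each of them searched. The pilot can be
crude, since its risk only needs to be well below the \emph{square} of the
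oracle risk.

Next take sparse regression, where $\theta_0=X\beta$ for an arbitrary design
$X\in\R^{n\times p}$, $p\ge2$, and a vector $\beta$ with $k\ge1$ nonzero
entries. Complexity-penalized least squares has $\rho\lesssim k\log(ep/k)$
without knowledge of $k$~\cite{BirgeMa01}. Let the candidates be best subset
selection, forward stepwise regression, the relaxed lasso, or any other
methods, on grids with at most $p^{C}$ points in total. With this pilot and
$\lambda=1$,
\begin{equation*}
  \Risk(\avg;\theta_0)\le\Ropt(\theta_0)+O(\sqrt k\,\log^{3/2}p).
\end{equation*}

Finally, the candidates may be minimax estimators whose form is unknown.
Adaptation to the exact minimax constant has been established by separate
arguments for ellipsoids~\cite{EfromovichPi84}, Besov bodies~\cite{Zhang05},
and sparse $\ell_p$ balls~\cite{AbramovichBeDoJo06}. The next result applies
to any sets that are star-shaped about the origin.

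\begin{corollary}
  \label{cor:adaptive}
  For $s\in S$, let $\Theta_s\subset\R^n$ satisfy
  $\frac12\Theta_s\subset\Theta_s$, and let $m_s$ be the minimax risk over
  $\Theta_s$. There is a single estimator $\wtheta$ such that for all $s \in S$,
  \begin{equation*}
    \sup_{\theta_0\in\Theta_s}\Risk(\wtheta;\theta_0)
    \le m_s+C\sqrt{m_s+\log|S|}\;\log\big(|S|(1+m_s)\big).
  \end{equation*}
  The right side is $(1+o(1))m_s$ whenever $m_s/\log^2|S|\to\infty$.
\end{corollary}

\begin{proof}
  Choose $\wtheta_s$ with risk at most $m_s+1$ on $\Theta_s$; by Jensen's
  inequality it may be taken nonrandomized. For $\theta_0\in\Theta_s$, both
  $\Ropt(\theta_0)$ and $\Ropt(\theta_0/2)$ are at most $m_s+1$. Apply
  Corollary~\ref{cor:dimension-free}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:proof-upper}

The law of $Y_j$ may drift far from that of $Y$ as $j$ grows, and we do not
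try to control it. We instead compare the procedure with $k+1$ steps to the
procedure with $k$ steps, each started from a genuine observation. This
comparison involves only one application of the map~\eqref{eqn:step}.

We need two lemmas, proved in Sections~\ref{sec:proof-update}
and~\ref{sec:proof-shift}. The first describes one weight update with an exact
validation observation.

\begin{lemma}
  \label{lem:update}
  Let $\{f_s\}_{s\in S}\subset\R^n$ have diameter at most $G$, and let $w$ be
  a probability vector with positive entries. Put
  $\ell_s=\norm{f_s-\theta_0}^2$, $\bar f=\sum_sw_sf_s$, and
  \begin{equation*}
    Q(w,f)=\eta\norm{\bar f-\theta_0}^2+(1-\eta)\sum_sw_s\ell_s .
  \end{equation*}
  Let $V\sim\normal(\theta_0,h^{-1}I_n)$, and let $\widetilde w$ be the
  probability vector with
  $\widetilde w_s\propto w_s\exp(-\frac{\eta h}{2}\norm{V-f_s}^2)$. Then for
  every $t\in S$,
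  \begin{equation*}
    \E\log\frac{w_t}{\widetilde w_t}
    \le\frac{\eta h}{2}\big(\ell_t-Q(w,f)\big)
    +\frac{\eta^2h^2G^2}{4}(G^2+\ell_t).
  \end{equation*}
\end{lemma}

The second bounds the effect of a small shift in a Gaussian mean.

\begin{lemma}
  \label{lem:shift}
  Let a random element $\Omega$ have the same law under $\P_0$ and $\P$. Given
  $\Omega$, let $X\sim\normal(0,I_n)$ under $\P_0$ and
  $X\sim\normal(\mu(\Omega),I_n)$ under $\P$. Suppose that
  $2\E\norm{\mu}^2\le\delta^2$ and $0<\gamma\le\min\{\delta,1\}$. Then every
  function $\psi=\psi(\Omega,X)$ with values in $[0,\log(1/\gamma)]$ satisfies
  \begin{equation*}
    \E\psi\le\E_0[\psi+\gamma e^\psi]+2\delta\log\frac{e\delta}{\gamma}.
  \end{equation*}
\end{lemma}

Fix $\theta_0$ and $t\in S$. For now, let $\eta\in(0,1]$ be arbitrary, and
assume that the candidates have diameter at most $G\ge2$ at every $y$ and that
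$T\ge G^4$. Write $R=\Risk(\wtheta_t;\theta_0)$. We may assume that $R$ and
$\rho$ are finite.

Let $w^{k}(y)$ be the random weight vector that the procedure produces from
the input $y$ when $J=k$. For $Y\sim\normal(\theta_0,I_n)$, define
\begin{equation*}
  a_k=\E\big[-\log w^{k}_t(Y)\big],\qquad
  Q_k=\E\, Q\big(w^{k}(Y),\{\wtheta_s(Y)\}_{s\in S}\big).
\end{equation*}
Then $a_0=\log|S|$ and $0\le a_k\le\log(T|S|)$. Since $J$ is uniform,
\begin{equation}
  \label{eqn:average-Q}
  \frac1T\sum_{k=0}^{T-1}Q_k
  =\eta\Risk(\avg;\theta_0)+(1-\eta)\Risk(\wtheta_{\ws};\theta_0).
\end{equation}
The main step is the following recursion.

\begin{lemma}
  \label{lem:recursion}
  For every $k\ge0$,
  \begin{equation*}
    a_{k+1}-a_k\le\frac{\eta h}{2}(R-Q_k)
    +\frac{\eta^2h^2G^2}{4}(G^2+R)+4h\Delta .
  \end{equation*}
\end{lemma}

\begin{proof}
  The updates run backward along the chain. Therefore $w^{k+1}(Y)$ is obtained
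  by drawing $(Y_1,V_1)$ from $Y$, computing $w^{k}(Y_1)$ with fresh
  randomness, and applying the update~\eqref{eqn:update} once with $j=1$. Let
  $\widetilde w$ be the intermediate vector in this last update, and put
  \begin{equation*}
    \psi=-\log w^{k+1}_t(Y),\qquad \gamma=\frac1{T|S|}.
  \end{equation*}
  Since $e^{-\psi}=(1-1/T)\widetilde w_t+\gamma$, we have
  $0\le\psi<\log(1/\gamma)$ and
  \begin{equation}
    \label{eqn:share}
    \psi+\gamma e^\psi\le\psi-\log(1-\gamma e^\psi)
    =-\log\widetilde w_t-\log\Big(1-\frac1T\Big)
    \le-\log\widetilde w_t+\frac2T .
  \end{equation}

  Consider the first application of~\eqref{eqn:step}. The vectors $A$ and $B$
  are independent $\normal(\theta_0,2I_n)$. Let $\Omega$ consist of $A$, the
  value $\pilot(A)$, the vector $W'$, and all of the fresh randomness used in
  later steps. Then $\Omega$ is independent of $B$. Put
  $X=\sqrt{1/2+h}\,(B^+-\theta_0)$, so that
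  \begin{equation*}
    X=\frac{B-\theta_0}{\sqrt2}+\mu,\qquad
    \mu=\frac{\sqrt{1+2h}-1}{\sqrt2}\,\big(\pilot(A)-\theta_0\big).
  \end{equation*}
  Given $\Omega$, we have $X\sim\normal(\mu,I_n)$, and
  $2\E\norm\mu^2\le h^2\rho$. The variables $Y_1$, $V_1$, $\widetilde w$, and
  $\psi$ are functions of $(\Omega,X)$. We apply Lemma~\ref{lem:shift} with
  $\delta=h(\lambda+\sqrt\rho)$, for which
  $\delta/\gamma=|S|(1+\sqrt\rho/\lambda)\ge1$ and
  $\delta\log(e\delta/\gamma)=h\Delta$. Together with~\eqref{eqn:share} and
  the bound $1/T=h\lambda\le h\Delta$, this yields
  \begin{equation}
    \label{eqn:to-ideal}
    a_{k+1}=\E\psi\le\E_0[-\log\widetilde w_t]+4h\Delta .
  \end{equation}

  Under $\P_0$, the vector $B^+$ is $\normal(\theta_0,\frac{2}{1+2h}I_n)$ and
  is independent of $\Omega$. Hence $U\sim\normal(\theta_0,\frac1{1+h}I_n)$,
  independently of $W'$ and of the later randomness. Computing covariances in
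  the last line of~\eqref{eqn:step} shows that $Y_1\sim\normal(\theta_0,I_n)$
  and $V_1\sim\normal(\theta_0,h^{-1}I_n)$ are independent. Consequently, the
  pair $(Y_1,w^{k}(Y_1))$ has under $\P_0$ exactly the law of the pair
  $(Y,w^{k}(Y))$ that defines $a_k$ and $Q_k$, and it is independent of $V_1$.
  Apply Lemma~\ref{lem:update} conditionally on this pair, with
  $f_s=\wtheta_s(Y_1)$, and take expectations. We obtain
  \begin{equation*}
    \E_0[-\log\widetilde w_t]\le a_k+\frac{\eta h}{2}(R-Q_k)
    +\frac{\eta^2h^2G^2}{4}(G^2+R).
  \end{equation*}
  Substituting into~\eqref{eqn:to-ideal} proves the lemma.
\end{proof}

Average Lemma~\ref{lem:recursion} over $k=0,\ldots,T-1$. The left side becomes
$(a_T-a_0)/T\ge-h\lambda\log|S|\ge-h\Delta$. Divide by $\eta h/2$, and
use~\eqref{eqn:average-Q} and $h\le G^{-4}$, to get
\begin{equation}
  \label{eqn:master}
  \eta\Risk(\avg;\theta_0)+(1-\eta)\Risk(\wtheta_{\ws};\theta_0)
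  \le R+\frac{10\Delta}{\eta}+\frac\eta2\Big(1+\frac{R}{G^2}\Big).
\end{equation}

For part~(ii), let $t$ be the oracle index and discard the first term on the
left. As $G\ge2$, $\eta\le1/2$, and $\Delta\ge1$,
\begin{equation*}
  \Risk(\wtheta_{\ws};\theta_0)
  \le\frac{1+\eta/8}{1-\eta}\,R+\frac{20\Delta}{\eta}+\eta
  \le(1+3\eta)R+\frac{21\Delta}{\eta}.
\end{equation*}

For part~(i), the clipped candidates have diameter at most $G=8\sqrt n$, and
$T=G^4$. Each has risk at most $(4\sqrt n+\sqrt n)^2\le G^2$, so the last term
of~\eqref{eqn:master} is at most $1$. It remains to bound the cost of
clipping. If $\norm Z\le4\sqrt n$, the ball contains $\theta_0$, and projecting
onto it cannot increase the loss. Otherwise the clipped loss is at most
$4\norm Z^2$. Using $x\indic{x>16n}\le3e^{x/4-2n}$ and
$\E e^{\norm Z^2/4}=2^{n/2}$, we see that clipping increases the risk by at
most $12(\sqrt2e^{-2})^n\le3$. Thus~\eqref{eqn:master} with $\eta=1$ gives
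$\Risk(\avg;\theta_0)\le\Ropt(\theta_0)+10\Delta+4\le\Ropt(\theta_0)+14\Delta$.
\qed

\subsection{Proof of Lemma~\ref{lem:update}}
\label{sec:proof-update}

Write $V=\theta_0+\xi/\sqrt h$ with $\xi\sim\normal(0,I_n)$. After removing
terms that do not depend on $s$, we have $\widetilde w_s\propto w_se^{E_s}$,
where
\begin{equation*}
  E_s=-\frac{\eta h}{2}\ell_s+\eta\sqrt h\,\ip{\xi}{f_s-\bar f}.
\end{equation*}
Put $x_s=\ell_s-\eta\norm{f_s-\bar f}^2$, so that
$\E e^{E_s}=e^{-\eta hx_s/2}$. By Jensen's inequality,
\begin{equation*}
  \E\log\frac{w_t}{\widetilde w_t}
  =\E\Big[-E_t+\log\sum_sw_se^{E_s}\Big]
  \le\frac{\eta h}{2}\ell_t+\log\sum_sw_se^{-\eta hx_s/2}.
\end{equation*}
The identity
$\sum_sw_s\norm{f_s-\bar f}^2=\sum_sw_s\ell_s-\norm{\bar f-\theta_0}^2$ gives
$\sum_sw_sx_s=Q(w,f)$. Moreover,
\begin{equation*}
  x_s=\ell_t+\norm{f_s-f_t}^2+2\ip{f_s-f_t}{f_t-\theta_0}
  -\eta\norm{f_s-\bar f}^2 ,
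\end{equation*}
so the $x_s$ lie in an interval of length $2G^2+2G\sqrt{\ell_t}$. The square of
this length is at most $8G^2(G^2+\ell_t)$. Hoeffding's lemma therefore gives
\begin{equation*}
  \log\sum_sw_se^{-\eta hx_s/2}
  \le-\frac{\eta h}{2}Q(w,f)+\frac{\eta^2h^2}{4}G^2(G^2+\ell_t),
\end{equation*}
which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}
\label{sec:proof-shift}

The likelihood ratio is $L=d\P/d\P_0=\exp(\ip\mu X-\norm\mu^2/2)$. It satisfies
$\E_0[(L-1)^2\mid\Omega]=e^{\norm\mu^2}-1$, which is at most $2\norm\mu^2$ when
$\norm\mu\le1$. Thus $D=\max\{L-1,0\}\indic{\norm\mu\le1}$ has
$\E_0D^2\le\delta^2$. Splitting according to whether $\norm\mu\le1$,
\begin{equation}
  \label{eqn:split}
  \E\psi\le\E_0\psi+\E_0[D\psi]+\P(\norm\mu>1)\log\frac1\gamma .
\end{equation}
For $D>0$, maximizing over $\psi$ and using $\log(D/\delta)\le D/\delta$ shows
that
\begin{equation*}
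  D\psi-\gamma e^\psi\le D\log\frac D\gamma
  \le D\log\frac\delta\gamma+\frac{D^2}{\delta},
\end{equation*}
and the resulting bound is also valid for $D=0$. Hence
$\E_0[D\psi]\le\gamma\E_0e^\psi+\delta\log(e\delta/\gamma)$.

By Markov's inequality, the last term of~\eqref{eqn:split} is at most
$\min\{1,\delta^2\}\log(1/\gamma)$. If $\delta\ge1$, this is at most
$\delta\log(\delta/\gamma)$. If $\delta<1$, it equals
$\delta^2\log(\delta/\gamma)+\delta^2\log(1/\delta)$, which is at most
$\delta\log(e\delta/\gamma)$. Adding the bounds proves the lemma. \qed

\section{Matching lower bounds}
\label{sec:lower}

The remainders in Theorem~\ref{thm:upper} are larger than those for linear
smoothers. No procedure can avoid this, even with complete knowledge of the
candidates and unlimited computation.

\begin{theorem}
  \label{thm:lower}
  Let $1\le r\le n$ and $M\ge2$.
  \begin{enumerate}
  \item[(i)] There are $M$ candidates, taking values in the ball of radius
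    $\sqrt r$ about the origin, with the following property. For every
    estimator $\wtheta$, some $\theta_0$ with $\norm{\theta_0}^2\le r$
    satisfies
    \begin{equation*}
      \Risk(\wtheta;\theta_0)\ge\Ropt(\theta_0)+c\min\{\sqrt r\log M,\ r\}.
    \end{equation*}
  \item[(ii)] There are two bounded candidates with bounded derivatives and
    the following property. For every possibly randomized selection rule
    $\ws$, some $\theta_0$ with $\norm{\theta_0}^2\le r$ satisfies
    \begin{equation*}
      \Risk(\wtheta_{\ws};\theta_0)\ge(1+cr^{-1/4})\Ropt(\theta_0)+cr^{3/4}.
    \end{equation*}
  \end{enumerate}
\end{theorem}

Both bounds are attained up to constants. On the ball
$\norm{\theta_0}^2\le r$, the pilot $\pilot=0$ has $\rho\le r$. With
$\lambda=\sqrt r$, Theorem~\ref{thm:upper}(i) gives excess risk
$O(\sqrt r\log M)$, and the zero estimator has risk at most $r$. For two
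bounded candidates, Theorem~\ref{thm:upper}(ii) with $\eta=r^{-1/4}/2$ gives
risk at most $(1+Cr^{-1/4})\Ropt(\theta_0)+Cr^{3/4}$.

Taking $r=n$, and using~\eqref{eqn:root-n} or the estimator $Y$ for the upper
bound, we obtain the minimax price for all $n\ge1$ and $M\ge2$:
\begin{equation*}
  \sup_{\wtheta_1,\ldots,\wtheta_M}\ \inf_{\wtheta}\ \sup_{\theta_0\in\R^n}
  \big\{\Risk(\wtheta;\theta_0)-\Ropt(\theta_0)\big\}
  \asymp\min\{\sqrt n\log M,\ n\}.
\end{equation*}
An excess risk of $o(n)$ can therefore be guaranteed if and only if
$\log M=o(\sqrt n)$.

SURE is unbiased for the candidates in part~(ii), so~\eqref{eqn:exopt} shows
that tuning between them has excess optimism at least
$c(r^{3/4}+r^{-1/4}\Ropt(\theta_0))$ at some mean. Thus the
bound~\eqref{eqn:linear} fails for general smooth estimators, and no other
tuning criterion restores the oracle inequality it implies. We do not
determine the sharp dependence on $|S|$ for selection.

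Our last result explains why Corollary~\ref{cor:dimension-free} involves the
risk at a second point. No bound can depend only on $\Ropt(\theta_0)$ and
$|S|$, whatever its leading constant.

\begin{proposition}
  \label{prop:parity}
  Along a sequence of dimensions $n\to\infty$, there are sets
  $\Theta\subset\R^n$ and pairs of candidates such that
  \begin{equation*}
    \sup_{\theta_0\in\Theta}\Ropt(\theta_0)\to0
    \qquad\text{and}\qquad
    \inf_{\wtheta}\sup_{\theta_0\in\Theta}\Risk(\wtheta;\theta_0)\to\infty .
  \end{equation*}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $d=\lfloor r\rfloor$. All means and candidates will vanish outside the
first $d$ coordinates. The other coordinates of $Y$ are then independent
noise, so we work in $\R^d$. If $d$ is below an absolute constant, use the
constant candidates $\pm e_1$, repeated as needed, and the means $\pm e_1$.
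The oracle risk is zero, and every estimator has risk at least $\Phi(-1)$ at
one of the two means. We may therefore assume that $d$ is large.

The idea is to hide $\theta_0$ in one of $M-1$ random codes. We choose their
size so that, with probability of order $\min\{1,(\log M)/\sqrt d\}$, the true
codeword stands out within its own code but does not stand out in the full
mixture.

\paragraph{The size of the codes}
Let $\theta_0$ be uniform on $\{-1,1\}^d$ and let $Y=\theta_0+Z$. The posterior
density with respect to this prior is
\begin{equation*}
  \Lambda(x,y)=\prod_{i=1}^d\frac{2}{1+e^{-2x_iy_i}} .
\end{equation*}
The posterior has independent coordinates and mean
$f_0(y)=(\tanh y_i)_{i\le d}$, and its covariance is at most $I_d$. Hence, for
$x$ uniform on the cube, every fixed $y$, and every fixed unit vector $u$,
\begin{equation}
  \label{eqn:first-moments}
  \E\Lambda(x,y)=1,\qquad
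  \E\big[\Lambda(x,y)\,|\ip{x-f_0(y)}{u}|\big]\le1 .
\end{equation}

The variable $\log\Lambda(\theta_0,Y)$ is a sum of $d$ independent and
identically distributed terms. Their mean is an absolute constant $b>0$, the
mutual information of one coordinate. Each term is a $2$-Lipschitz function of
a standard normal variable, so its variance is at most $4$. By Chebyshev's
inequality, $|\log\Lambda(\theta_0,Y)-bd|\le4\sqrt d$ with probability at least
$3/4$.

Next let $\alpha=\norm{\theta_0-f_0(Y)}$. Then $\alpha^2$ is at least the
number of coordinates where $Y$ and $\theta_0$ have opposite signs. Since
$\Phi(-1)>0.15$, we have $\alpha^2\ge d/10$ with probability at least $3/4$
for large $d$.

Set $N_j=\lfloor e^{bd-4\sqrt d}\rfloor M^j$ for $j \ge 0$. At most
$1+(8\sqrt d+1)/\log M$ of the intervals $[\log N_j,\log N_{j+1}]$ are needed
to cover $[bd-4\sqrt d,bd+4\sqrt d]$. So there is a positive integer $N$ for
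which the event
\begin{equation}
  \label{eqn:window}
  \mathcal E=\{N\le\Lambda(\theta_0,Y)\le NM,\ \alpha^2\ge d/10\}
  \quad\text{has}\quad
  \P(\mathcal E)\ge c\min\Big\{1,\frac{\log M}{\sqrt d}\Big\}.
\end{equation}

\paragraph{The prior}
Put $K=M-1$ and $S=\{0,\ldots,K\}$. Draw codewords $x_{sj}$, for $1\le s\le K$
and $1\le j\le N$, independently and uniformly from the cube. Independently
draw a label $\iota\in S$, with $\P(\iota=0)=100/101$ and
$\P(\iota=s)=1/(101K)$ for $s\ge1$. If $\iota=0$, take $\theta_0$ uniform on
the cube. If $\iota=s\ge1$, take $\theta_0=x_{sj}$ for a uniformly random $j$.

Given the codewords, define $f_s(Y)=\E[\theta_0\mid Y,\iota=s]$ and
$f(Y)=\E[\theta_0\mid Y]$. For $s=0$ this agrees with the earlier definition.
Writing $\Lambda_{sj}=\Lambda(x_{sj},Y)$, Bayes' rule gives, for $s\ge1$,
\begin{equation}
  \label{eqn:posterior-means}
  f_s-f_0=\frac{\sum_j\Lambda_{sj}(x_{sj}-f_0)}{\sum_j\Lambda_{sj}},
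  \qquad
  f-f_0=\frac{\sum_{t,j}\Lambda_{tj}(x_{tj}-f_0)}
  {100NK+\sum_{t,j}\Lambda_{tj}} .
\end{equation}

Now average over the codewords as well. Condition on $\iota\ne0$ and on the
position $(\iota,j)$ of the chosen codeword. Then $\theta_0$ is uniform on the
cube, so~\eqref{eqn:window} applies, and all other codewords are independent of
$(\theta_0,Y)$. Let $u=(\theta_0-f_0(Y))/\alpha$, and let a prime on a sum
indicate that the chosen codeword is omitted. By~\eqref{eqn:first-moments} and
Markov's inequality, the three bounds
\begin{equation*}
  {\sum_j}'\Lambda_{\iota j}\le8N,\qquad
  {\sum_j}'\Lambda_{\iota j}|\ip{x_{\iota j}-f_0}{u}|\le8N,\qquad
  {\sum_{t,j}}'\Lambda_{tj}|\ip{x_{tj}-f_0}{u}|\le8NK
\end{equation*}
hold together with conditional probability at least $5/8$ given
$(\theta_0,Y)$.

Let $\mathcal F$ be the event that $\iota\ne0$, that $\mathcal E$ occurs, and
that these three bounds hold. On $\mathcal F$ we have
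$N\le\Lambda(\theta_0,Y)\le2NK$, and so~\eqref{eqn:posterior-means} gives
\begin{equation*}
  \ip{f_\iota-f_0}{u}\ge\frac\alpha9-8,\qquad
  \ip{f-f_0}{u}\le\frac{2NK\alpha+8NK}{100NK}\le\frac{\alpha}{50}+1 .
\end{equation*}
Since $\alpha^2\ge d/10$ and $d$ is large, we conclude that
\begin{equation}
  \label{eqn:separation}
  \norm{f_\iota(Y)-f(Y)}^2\ge cd\ \text{ on }\mathcal F,
  \qquad
  \P(\mathcal F)\ge c\min\Big\{1,\frac{\log M}{\sqrt d}\Big\}.
\end{equation}

\paragraph{Part (i)}
By~\eqref{eqn:separation}, we can fix the codewords so that
$\E\norm{f_\iota-f}^2\ge c\min\{\sqrt d\log M,d\}$. Take the candidates
$\wtheta_s=f_s$, whose values lie in $[-1,1]^d$. Under the prior, every
estimator has average risk at least $\E\norm{f-\theta_0}^2$. The noise is
independent of $(\iota,\theta_0)$, so
$\E\Ropt(\theta_0)\le\E\norm{f_\iota-\theta_0}^2$. By the orthogonality
property of conditional expectations,
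\begin{equation*}
  \E\big[\Risk(\wtheta;\theta_0)-\Ropt(\theta_0)\big]
  \ge\E\norm{f-\theta_0}^2-\E\norm{f_\iota-\theta_0}^2
  =\E\norm{f_\iota-f}^2 .
\end{equation*}
Some $\theta_0$ in the cube attains at least this average, which proves~(i).

\paragraph{Part (ii)}
Take $M=2$, and given the codewords define
\begin{equation*}
  g(Y)=\E[\indic{\iota=1}(\theta_0-f(Y))\mid Y]
  =\P(\iota=1\mid Y)\,\big(f_1(Y)-f(Y)\big).
\end{equation*}
Then $\E[\indic{\iota=0}(\theta_0-f(Y))\mid Y]=-g(Y)$. On $\mathcal F$ we have
$\sum_j\Lambda_{1j}\ge N$, and hence $\P(\iota=1\mid Y)\ge1/101$.
By~\eqref{eqn:separation}, we can fix the codewords so that
$\beta=\E\norm{g(Y)}^2\ge c\sqrt d$. Take the candidates
\begin{equation*}
  \wtheta_1=f+\sqrt{d/\beta}\;g,\qquad \wtheta_0=f-\sqrt{d/\beta}\;g .
\end{equation*}
They are polynomials in posterior expectations under a finitely supported
prior, so they are bounded and have bounded derivatives.

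The two candidates are equally far from the posterior mean $f$. Every
selection rule therefore has the same average risk,
\begin{equation*}
  \E\norm{\wtheta_{\ws}-\theta_0}^2=\E\norm{f-\theta_0}^2+d\le2d .
\end{equation*}
Using the label instead, and expanding the square, we find
\begin{equation*}
  \E\Ropt(\theta_0)\le\E\norm{\wtheta_\iota-\theta_0}^2
  =\E\norm{f-\theta_0}^2+d-4\sqrt{d\beta}.
\end{equation*}
Thus the average excess risk is at least $4\sqrt{d\beta}\gtrsim r^{3/4}$, while
$\E\Ropt(\theta_0)\le2r$. For a small enough $c$, it follows that
$\E[\Risk(\wtheta_{\ws};\theta_0)-(1+cr^{-1/4})\Ropt(\theta_0)]\ge cr^{3/4}$,
which proves~(ii). \qed

\subsection{Proof of Proposition~\ref{prop:parity}}

Let $a\to\infty$, and put $n=\lceil a^{-3/4}e^{a^2/2}\rceil$ and
$\Theta=\{-a,a\}^n$. Under the uniform prior on $\Theta$, any estimator gets
the sign of each coordinate wrong with probability at least $\Phi(-a)$, and
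each such mistake costs at least $a^2$. The minimax risk is therefore at least
$na^2\Phi(-a)\gtrsim a^{1/4}$.

Divide $\Theta$ into two classes by the parity of the number of negative
coordinates. Let each of the two candidates return the point of its class
nearest to $Y$, and consider the candidate whose class contains $\theta_0$.
Put $Y_i'=Y_i\,\textup{sign}(\theta_{0,i})\sim\normal(a,1)$. The set $E$ of
coordinates that this candidate gets wrong minimizes $\sum_{i\in E}Y_i'$ among
sets of even size. Thus $Y_i'+Y_j'\le0$ for all distinct $i,j\in E$, since
otherwise removing the pair would lower the sum. As $|E|\ne1$, the size of $E$
is at most the number of ordered pairs $i\ne j$ with $Y_i'+Y_j'\le0$. Hence
\begin{equation*}
  \Ropt(\theta_0)\le4a^2\,\E|E|\le4a^2n^2\Phi(-\sqrt2a)\lesssim a^{-1/2}
\end{equation*}
for every $\theta_0\in\Theta$. \qed

\end{document}
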